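\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\def\EE{\mathbb E}\def\RR{\mathbb R}\def\DD{\mathbb D}
\def\cG{\mathcal G}\def\cE{\mathcal E}\def\cL{\mathcal L}
\def\cN{\mathcal N}\def\cP{\mathcal P}\def\cC{\mathcal C}\def\cB{\mathcal B}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Sharp Malliavin regularity in mean-variance portfolio selection with an unbounded hidden drift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xiong, Xu and Zheng compute the mean-variance optimal portfolio under a two-state hidden drift by differentiating the filter with respect to its innovation process. We ask how integrable this Malliavin derivative is for a general prior. The market has finitely many stocks and a constant hidden drift $\mu$ whose moment generating function is everywhere finite. Let $\tau$ be the supremum of the $a\ge0$ with $\EE e^{a|\mu|^2/2}<\infty$. We prove that the filtered drift, the state price density and the deflated optimal wealth at the horizon $T$ belong to $\DD^{1,1}$, and to $\DD^{1,p}$ for $1<p<(1+\tau/T)(1+2\tau/T)$. For every finite $\tau$ and in every dimension, there is a prior for which all $p$ above this bound fail. The same exponent governs the Brownian transport map onto Gaussian mixtures. As an application, we find the worst-case convergence exponent of the Malliavin particle scheme with exactly simulated particles.
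\end{abstract}

\section{Introduction}

Dynamic versions of the portfolio problem of Markowitz \cite{MM} were solved by Li and Ng \cite{LN} and by Zhou and Li \cite{ZL}. Xiong and Zhou \cite{XZ} treated an investor who observes prices but not drifts. A constant unknown drift with a general prior was studied by Karatzas and Zhao \cite{KZ} for expected utility, and by De Franco, Nicolle and Pham \cite{DNP} for the mean-variance criterion. In complete markets the optimal portfolio is obtained from a martingale representation. Ocone and Karatzas \cite{OK} expressed it through Malliavin derivatives, and Lakner \cite{La} did so under partial information.

Xiong, Xu and Zheng \cite{XXZ} turned this idea into a particle scheme for a drift that takes a bull value or a bear value. They regard the filter as a functional of its \emph{innovation} process, differentiate it in that variable, and average the resulting weights over independent copies of the innovation. They obtain a sampling error of order $M^{-1/2}$ for $M$ particles, and remark that the required differentiability persists for finitely many states. What happens for other priors? A perturbation of the innovation moves the estimated drift, which moves the reconstructed price, which moves the estimate again. The rate of this feedback is the posterior covariance, and it need not be bounded when the prior is not.

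The closest results that we know of come from measure transport. For $T=1$, the map from the innovation to the terminal observation is the Brownian transport map of Mikulincer and Shenfeld \cite{MS} onto the convolution of the prior with a standard Gaussian. They prove that this map is Lipschitz when the prior has compact support, and they bound the moments of its derivative for compactly supported log-concave targets \cite[Theorems 1.3 and 1.4]{MS}. Their Lipschitz estimate rests on a uniform covariance bound. Brigati and Pedrotti \cite{BP} showed that fast tail decay alone gives no such bound. Block, Jia, Polyanskiy and Rakhlin \cite{BJPR} showed that a Gaussian mixture with a sub-Gaussian mixing law can fail the logarithmic Sobolev inequality, which rules out any Lipschitz transport from a Gaussian measure. For equations with a general drift of linear growth, moment bounds on derivatives are available on short time intervals \cite{MPM}. None of these works identifies the range of exponents for which the derivative is integrable.

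We determine this range for priors with an everywhere finite moment generating function and a given Gaussian tail index $\tau\in[0,\infty]$, defined in \eqref{tau}. Put
\begin{equation}\label{pstar}
p^*(t)=\frac{(T+\tau)(T+t+2\tau)}{(T-t)^2},\qquad 0\le t<T.
\end{equation}
First, the Malliavin weight at time $t$ has a finite conditional mean, and finite conditional moments of every order $p<p^*(t)$. The terminal quantities of the problem lie in $\DD^{1,1}$, and in $\DD^{1,p}$ for $1<p<p^*(0)$ (Theorem \ref{main}). Second, for each finite $\tau$ a single prior violates these conclusions for every $t$ and every exponent above the stated bound (Theorem \ref{sharp}). Thus the worst-case exponent does not depend on the number of stocks. Third, with exactly simulated particles the scheme of \cite{XXZ} is consistent, and its worst-case convergence exponent is $\min\{1/2,\,1-1/p^*(t)\}$ (Theorem \ref{mc}). In particular, its conditional variance is finite for all our priors once $t/T>(5-\sqrt{17})/4\approx0.219$, and this fraction cannot be lowered.

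The upper bound uses the method of Gross \cite{Gr} and Davies \cite{Dav}, which follows a weighted $L^q$ norm with a moving exponent. The main point is a choice of weight and exponent for which the posterior covariance is absorbed by a perfect square. The examples use widely separated atoms, a device that also appears in \cite{BJPR,BP}.

Section 2 collects the results that we quote. Section 3 describes the market and computes the Malliavin derivative. Its moments are studied in Section 4, and the particle scheme in Section 5.

\section{Preliminaries}

Let $\nu$ be a $d$-dimensional Brownian motion on $[0,T]$ with augmented natural filtration $(\cG_t)$, and let $D$ be the Malliavin derivative with respect to $\nu$. For $p\ge1$, the space $\DD^{1,p}$ is the closure of the smooth functionals in the norm
\[
\Big(\EE|G|^p+\EE\Big(\int_0^T|D_tG|^2dt\Big)^{p/2}\Big)^{1/p}.
\]
We write $\|\omega\|$ for the supremum norm of a path. A functional that is $L$-Lipschitz for this norm lies in every $\DD^{1,p}$. Its Malliavin derivative represents its derivatives in Cameron--Martin directions and has norm at most $L\sqrt T$ in $L^2[0,T]$; see \cite[Chapter 5]{Bog}.

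\begin{theorem}[Clark--Ocone formula in $\DD^{1,1}$, \cite{KOL}]\label{CO}
If $G\in\DD^{1,1}$, then $G=\EE G+\int_0^T\EE(D_tG|\cG_t)\cdot d\nu_t$.
\end{theorem}

\begin{theorem}[Logarithmic Sobolev inequality, {\cite[Theorem 8.14]{LL}}]\label{LSI}
If $w\in H^1(\RR^d)$, $\int w^2=1$ and $\alpha>0$, then
\[
\int w^2\log w^2\le\alpha\int|\nabla w|^2-\frac d2\log(\pi e^2\alpha).
\]
\end{theorem}

\begin{theorem}[Marcinkiewicz--Zygmund, {\cite[Theorem 4.23]{Kal}}]\label{MZ}
Let $Z_1,Z_2,\dots$ be i.i.d.\ and centered, with $\EE|Z_1|^p<\infty$ for some $p\in[1,2)$. Then $M^{-1/p}\sum_{i\le M}Z_i\to0$ almost surely.
\end{theorem}

Two more classical facts will be used. If a nonzero finite measure on $\RR^d$ has an everywhere finite Laplace transform, then the gradient of the logarithm of that transform maps $\RR^d$ onto the relative interior of the closed convex hull of the support \cite[Chapter 9]{BN}. The exit time of Brownian motion from a ball centered at its starting point has a bounded density \cite{CT}; by rotation invariance, the exit position is uniform and independent of the exit time.

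Throughout, $C$ denotes a finite constant that may change from line to line.

\section{Problem formulation}

\subsection{Model setup}

The interest rate $r$ is constant, and there are $d$ stocks with prices
\[
dS^i_t=\mu^iS^i_t\,dt+S^i_t\,dW^i_t,\qquad i=1,\dots,d,
\]
and deterministic initial values. The random vector $\mu$ is independent of the Brownian motion $W$. Let $\lambda$ be the law of the excess drift $\xi=\mu-r\mathbf 1$. We always assume that
\begin{equation}\label{A}
\int e^{c|\xi|}\lambda(d\xi)<\infty\qquad\text{for all }c>0.
\end{equation}
The \emph{tail index} of $\lambda$ is
\begin{equation}\label{tau}
\tau=\sup\{a\ge0:K_a<\infty\},\qquad K_a=\int e^{a|\xi|^2/2}\lambda(d\xi).
\end{equation}

Observing the prices is equivalent to observing $X_t=\xi t+W_t$. Let $(\cG_t)$ be the augmented filtration of $X$, and define
\[
F(t,x)=\int e^{\xi\cdot x-|\xi|^2t/2}\lambda(d\xi),\qquad
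\pi_{t,x}(d\xi)=\frac{e^{\xi\cdot x-|\xi|^2t/2}}{F(t,x)}\lambda(d\xi).
\]
By the Cameron--Martin formula, for a standard Brownian motion $B$ and any nonnegative path functional $\Psi$,
\begin{equation}\label{dens}
\EE\Psi(X)=\EE[F(T,B_T)\Psi(B)].
\end{equation}
The conditional law of $\xi$ given $\cG_t$ is $\pi_{t,X_t}$. The mean of $\pi_{t,x}$ is $m=\nabla\log F$, and its covariance matrix is $\nabla m$. We put $V=\dv m\ge0$. By \eqref{A}, these functions are smooth on $[0,T]\times\RR^d$. The innovation process
\begin{equation}\label{innov}
\nu_t=X_t-\int_0^tm(s,X_s)\,ds
\end{equation}
is a $(\cG_t)$-Brownian motion. We abbreviate $m_t=m(t,X_t)$.

For $t>0$, the density $d\pi_{t,x}/d\lambda$ is a decreasing function of $|\xi-x/t|$. Hence the moments of $|\xi-x/t|$ under $\pi_{t,x}$ are at most those under $\lambda$. This gives the first two of the following bounds, and Jensen's inequality gives the third:
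\begin{equation}\label{growth}
|m(t,x)|\le\frac{2|x|}t+C,\qquad V(T,x)\le C(1+|x|^2),\qquad \frac1{F(T,x)}\le Ce^{C|x|}.
\end{equation}

\subsection{Optimization under partial information}

A portfolio is a $(\cG_t)$-progressive process $u$ with $\EE\int_0^T|u_t|^2dt<\infty$. Its wealth satisfies $dY_t=rY_t\,dt+u_t\cdot dX_t$, with $Y_0=y_0>0$. The investor minimizes $\Var(Y_T)$ subject to $\EE Y_T=z$. Whenever we refer to this problem, we assume $\lambda\ne\delta_0$.

We recall the solution; compare \cite{KZ,XZ,XXZ}. The state price density is
\[
\rho_t=\frac{e^{-rt}}{F(t,X_t)},\qquad d\rho_t=-r\rho_t\,dt-\rho_tm_t\cdot d\nu_t.
\]
By \eqref{A} and \eqref{growth}, $\rho_T$ has all moments. Under $dQ=e^{rT}\rho_T\,dP$ the process $X$ is a Brownian motion. The Cauchy--Schwarz inequality gives $\EE^Q(\int_0^T|u_t|^2dt)^{1/2}<\infty$, so $e^{-rt}Y_t$ is a $Q$-martingale and $\EE(\rho_TY_T)=y_0$. The random variable of least variance satisfying both linear constraints is
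\[
v=c_1+c_2\rho_T,\qquad
c_1=\frac{z\EE\rho_T^2-y_0\EE\rho_T}{\Var(\rho_T)},\qquad
c_2=\frac{y_0-z\EE\rho_T}{\Var(\rho_T)}.
\]
Note that $(c_1,c_2)\ne(0,0)$ because $y_0>0$. Since $v$ is a smooth function of $X_T$ with gradient $-c_2\rho_Tm_T$, it is replicated by
\begin{equation}\label{direct}
u_t=-c_2e^{-r(T-t)}\EE^Q(\rho_Tm_T|\cG_t)=-c_2\rho_t^{-1}\EE(\rho_T^2m_T|\cG_t).
\end{equation}
By \eqref{growth}, $|u_t|\le Ce^{C|X_t|}$, so this portfolio is square integrable and hence optimal.

Let $\theta=\rho_Tv=c_1\rho_T+c_2\rho_T^2$ be the deflated optimal wealth. It\^o's formula for $\rho_tY_t=\EE(\theta|\cG_t)$ gives the representation used in \cite{XXZ}:
\begin{equation}\label{port}
u_t=m_tY_t+\rho_t^{-1}\eta_t,\qquad\text{where}\quad\theta=\EE\theta+\int_0^T\eta_t\cdot d\nu_t.
\end{equation}

\subsection{Differentiation with respect to the innovation}

For a continuous path $\omega$, consider the equation
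\begin{equation}\label{flow}
\phi_{t,s}(x)=x+\int_t^sm(s',\phi_{t,s'}(x))\,ds'+\omega_s-\omega_t,\qquad t\le s\le T.
\end{equation}
Let $L_n=1+\sup\{|m(s,x)|:0\le s\le T,\ |x|\le n\}$.

\begin{lemma}\label{bound}
Suppose that $0<h\le1/L_n$ and that $|x|+|\omega_s-\omega_t|\le n-1$ for $t\le s\le(t+h)\wedge T$. Then \eqref{flow} has a unique solution, and
\[
\sup_{t\le s\le T}|\phi_{t,s}(x)|\le C(n+\|\omega\|)h^{-2},
\]
where $C$ depends only on $\lambda$ and $T$.
\end{lemma}

\begin{proof}
The drift is locally Lipschitz, so only the bound needs proof. Up to time $t+h$ the solution cannot leave the ball of radius $n$. After that time, \eqref{growth} shows that $\tilde\phi_s=\phi_{t,s}(x)-\omega_s+\omega_t$ satisfies
\[
\Big|\frac{d\tilde\phi_s}{ds}\Big|\le\frac2s\big(|\tilde\phi_s|+2\|\omega\|+C\big).
\]
By Gronwall's lemma, the expression in parentheses grows by a factor of at most $(T/h)^2$.
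\end{proof}

Taking $n\ge|x|+2\|\omega\|+1$ and $h=1/L_n$, we see that the solution always exists and is bounded on bounded sets of $(x,\omega)$. From now on $\phi$ is driven by $\omega=\nu$. Then $X_t=\phi_{0,t}(0)$, so $\nu$ generates $(\cG_t)$. The map $\phi_{t,T}$ is injective and $C^1$. The matrix $J_{t,s}=\nabla\phi_{t,s}(X_t)$ solves $\partial_sJ_{t,s}=\nabla m(s,X_s)J_{t,s}$ with $J_{t,t}=I$. Since $\nabla m$ is positive semidefinite with trace $V$,
\begin{equation}\label{J}
|J_{t,T}|_{\rm op}\le\det J_{t,T}=\exp\int_t^TV(s,X_s)\,ds\le\cE:=\exp\int_0^TV(s,X_s)\,ds.
\end{equation}

\begin{lemma}\label{diff}
Let $p\ge1$ and $f\in C^1(\RR^d)$. If $|f(X_T)|+|\nabla f(X_T)|\cE\in L^p$, then $f(X_T)\in\DD^{1,p}$ and
\begin{equation}\label{Df}
D_tf(X_T)=J_{t,T}^\top\nabla f(X_T).
\end{equation}
\end{lemma}

\begin{proof}
As a function of the driving path, $G=f(\phi_{0,T}(0))$ is bounded and Lipschitz on bounded sets. By variation of constants, its derivative in the direction $\int_0^\cdot h_s\,ds$ is $\int_0^T\nabla f(X_T)\cdot J_{t,T}h_t\,dt$. The cutoff $\chi_n=\min\{1,(n-\|\omega\|)_+\}$ is $1$-Lipschitz, and $\chi_nG$ is globally Lipschitz. Hence $\chi_nG\in\DD^{1,p}$, with derivative
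\[
\chi_nJ_{t,T}^\top\nabla f(X_T)+G\,D_t\chi_n.
\]
The last term vanishes on $\{\|\omega\|<n-1\}$, and its $L^2[0,T]$ norm is at most $\sqrt T|G|$. The result follows from \eqref{J}, dominated convergence and the closedness of $D$.
\end{proof}

We always use the version \eqref{Df}, which is defined for every $t$.

\begin{definition}
Put $\Lambda(x)=1+|x|+1/F(T,x)$. A function $f\in C^1(\RR^d)$ is \textbf{tempered} if $|f|+|\nabla f|\le C\Lambda^N$ for some $C$ and $N$.
\end{definition}

By \eqref{growth}, the variables $\rho_T$ and $\theta$ and the coordinates of $X_T$ and $m_T$ are tempered functions of $X_T$. By \eqref{A} and \eqref{growth}, $\Lambda(X_T)$ has all moments.

The model has the following \emph{restart property}. Given $\cG_t$ with $X_t=x$, the process $X_{t+s}-x$ is the observation process of the model with prior $\pi_{t,x}$ and horizon $T-t$. This prior satisfies \eqref{A} and has tail index $\tau+t$. Its function $F$ is $F(t+\cdot,x+\cdot)/F(t,x)$. Therefore $f(x+\cdot)$ is tempered in the restarted model whenever $f$ is tempered.

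\section{Moments of the Malliavin derivative}

For $p>1$, define $k>1$ by
\[
p=\frac{k(k+1)}2.
\]
Then $p<p^*(0)$ is equivalent to $(k-1)T<2\tau$, and $p>p^*(0)$ to $(k-1)T>2\tau$.

\subsection{Moments of order greater than one}

The law of $\cE$ is unchanged when the prior is translated. It is also unchanged by the scaling $(\xi,t,X_t)\mapsto(\sqrt a\,\xi,\,t/a,\,X_t/\sqrt a)$, which turns $K_a$ into $K_1$ and $T$ into $T/a$. So suppose that $K_1<\infty$, and put
\[
\ell=1+t,\qquad y=\frac x\ell,\qquad g=y-m,\qquad \cL=\partial_t+\tfrac12\Delta+m\cdot\nabla.
\]
Our weight is built from the function
\begin{equation}\label{H}
H(t,x)=\log\int e^{\ell|\xi-y|^2/2}\pi_{t,x}(d\xi)=\frac{|x|^2}{2\ell}-\log F(t,x)+\log K_1.
\end{equation}
Since $\partial_tF+\frac12\Delta F=0$, we have $\cL\log F=\frac12|m|^2$. Consequently
\begin{equation}\label{ident}
\nabla H=g,\qquad \dv g=\frac d\ell-V,\qquad \cL H=\frac d{2\ell}-\frac{|g|^2}2,\qquad H\ge\frac\ell2\big(|g|^2+V\big).
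\end{equation}
The last relation is Jensen's inequality in \eqref{H}, because $\int|\xi-y|^2d\pi_{t,x}=|g|^2+V$.

\begin{proposition}\label{key}
If $p>1$ and $a>(k-1)T$, then $\EE\,\cE^p\le CK_a^{k+1}$, where $C$ depends only on $d$, $p$ and $T/a$.
\end{proposition}

\begin{proof}
We may take $a=1$ and $K_1<\infty$. In this proof, $C$ depends only on $d$, $p$ and $T$.

It suffices to treat compactly supported priors. Indeed, if $\lambda$ is conditioned on $\{|\xi|\le n\}$ and $n\to\infty$, then $K_1$, $F(t,x)$ and $V(t,x)$ converge to their values for $\lambda$. The general case then follows from \eqref{dens} and Fatou's lemma.

For a compactly supported prior, $m$ and $V$ are bounded together with all their derivatives. The function
\[
U(t,x)=\EE\exp\Big(p\int_t^TV(s,\phi_{t,s}(x))\,ds\Big)\ge1
\]
is then smooth and bounded, with bounded derivatives. It solves $\cL U+pVU=0$ with $U(T,\cdot)=1$, and $U(0,0)=\EE\,\cE^p$.

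\emph{Step 1: the weight and the exponent.} Define $\delta>0$ by $(k+1)/T=k^2-1+2\delta$, and set
\[
b(t)=\frac{(k+1)(T-t)}{T\ell},\qquad
\zeta(t)=\frac{k+1-b(t)}{2k},\qquad
\sigma(t)=2\zeta(1-\zeta).
\]
The function $b$ decreases from $k+1$ to $0$, and
\begin{equation}\label{bdot}
-\ell\dot b=k^2-1+b+2\delta.
\end{equation}
The function $\zeta$ increases from $0$ to $(k+1)/(2k)<1$. Both $\dot\zeta$ and $\sigma(t)/t$ lie between $1/C$ and $C$. Substituting $1-b=k(2\zeta-1)$ gives the two identities
\begin{equation}\label{alg}
\frac{k^2-1+b-b(b-1)}2=k^2\sigma,\qquad
p-\frac{k^2-1+b}2-\zeta(1-b)=k\sigma.
\end{equation}

Let $\chi=\sqrt{1+|y|^2}$. Then $\partial_t\chi+y\cdot\nabla\chi=0$, $|\nabla\chi|\le1$ and $0\le\Delta\chi\le d$. Put $\psi=bH+\chi$ and $G=Ue^{-\psi}$. This function solves
\begin{equation}\label{G}
\partial_tG+\tfrac12\Delta G+(m+\nabla\psi)\cdot\nabla G+\cP G=0,\qquad
\cP=\cL\psi+\tfrac12|\nabla\psi|^2+pV.
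\end{equation}

\emph{Step 2: a pointwise bound.} By \eqref{ident},
\begin{align*}
\cP&\le\dot bH+\tfrac12b(b-1)|g|^2+pV+(b-1)g\cdot\nabla\chi+C,\\
\dv(m+\nabla\psi)&\ge(1-b)V.
\end{align*}
Here $(b-1)g\cdot\nabla\chi\le\delta|g|^2+C$. Moreover, \eqref{ident} and \eqref{bdot} give
\[
\dot bH\le-\tfrac12(k^2-1+b+2\delta)(|g|^2+V).
\]
Let $\varepsilon=\min\{1,2\delta/k\}$. Using \eqref{alg}, and then $V\ge0$ and $\sigma\le1/2$, we obtain
\begin{equation}\label{point}
\begin{split}
\cP-\zeta\dv(m+\nabla\psi)&\le(k\sigma-\delta)V-k^2\sigma|g|^2+C\\
&\le(1-\varepsilon)\sigma\,(kV-k^2|g|^2)+C.
\end{split}
\end{equation}

\emph{Step 3: the evolution of the norm.} For $t>0$, let
\[
q=\frac1\zeta,\qquad\cN(t)=\|G(t,\cdot)\|_{L^q(dx)},\qquad w=(G/\cN)^{q/2},
\]
so that $\int w^2=1$. The function $G$ decays exponentially in $x$, while $\log G$ and its derivatives grow at most polynomially. We may therefore differentiate under the integral and integrate by parts. Differentiation gives
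\[
\frac d{dt}\log\cN=-\dot\zeta\int w^2\log w^2+\int w^2\,\frac{\partial_tG}G.
\]
Now insert \eqref{G} and use $\nabla G/G=2\zeta\nabla w/w$. Integration by parts yields
\begin{equation}\label{evol}
-\frac d{dt}\log\cN=\dot\zeta\int w^2\log w^2-\sigma\int|\nabla w|^2+\int\big(\cP-\zeta\dv(m+\nabla\psi)\big)w^2.
\end{equation}
On the other hand, by \eqref{ident},
\[
0\le\int|\nabla w-kgw|^2=\int|\nabla w|^2+\frac{kd}\ell-\int(kV-k^2|g|^2)w^2.
\]
Together with \eqref{point}, this bounds the last integral in \eqref{evol} by $(1-\varepsilon)\sigma\int|\nabla w|^2+C$. Theorem \ref{LSI} with $\alpha=\varepsilon\sigma/\dot\zeta$ now gives
\[
-\frac d{dt}\log\cN\le C-\frac d2\dot\zeta\log\frac{\pi e^2\varepsilon\sigma}{\dot\zeta}\le C(1+|\log t|).
\]
The right side is integrable on $(0,T]$, and $\cN(T)=\|e^{-\chi(T,\cdot)}\|_{L^{2k/(k+1)}}\le C$. Hence $\cN\le C$ on $(0,T]$. As $t\downarrow0$ we have $q\to\infty$, so by the continuity of $G$,
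\[
e^{-1}K_1^{-(k+1)}U(0,0)=G(0,0)\le\liminf_{t\downarrow0}\cN(t)\le C.\qedhere
\]
\end{proof}

A supermartingale argument doubles the admissible horizon.

\begin{theorem}\label{moment}
Let $p>1$, $a>0$, $\varepsilon>0$ and $s=(k-1)T/a<2$. Put $\beta=(k+1)s$ if $s\le1$, and $\beta=(k+1)/(2-s)$ if $s\ge1$. Then
\[
\EE\exp\Big(p\int_0^TV(t,X_t)\,dt\Big)\le CK_a^{\beta+\varepsilon},
\]
where $C$ depends only on $d$, $p$, $T/a$ and $\varepsilon$.
\end{theorem}

\begin{proof}
Again let $a=1$ and $K_1<\infty$. If $s<1$, apply Proposition \ref{key} with a parameter $a'\in(s,1)$ close to $s$, and use $1\le K_{a'}\le K_1^{a'}$.

If $1\le s<2$, choose $t_1\in(0,T)$ so that $\ell_1=1+t_1$ satisfies
\[
\frac{k-1+s}k<\ell_1<\frac{k+1}k.
\]
The first inequality says that $\ell_1>(k-1)(T-t_1)$. Apply Proposition \ref{key}, with parameter $\ell_1$ and horizon $T-t_1$, to the prior $\pi_{t_1,x}$ translated by $-x/\ell_1$. By the restart property and \eqref{H},
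\begin{equation}\label{late}
\EE\Big(\exp\Big(p\int_{t_1}^TV(t,X_t)\,dt\Big)\Big|\cG_{t_1}\Big)\le Ce^{(k+1)H(t_1,X_{t_1})}.
\end{equation}

Put $c=k\ell_1/(k+1)<1$, and on $[0,t_1]$ let $b=\ell/(\ell-c)$. Then $b\ge b(t_1)=k+1$ and $-\ell\dot b=b(b-1)\ge2p$. By It\^o's formula and \eqref{ident}, the positive process
\[
\Gamma_t=\exp\Big(b(t)H(t,X_t)+\int_0^t\Big(pV(t',X_{t'})-\frac{d\,b(t')}{2(1+t')}\Big)dt'\Big)
\]
has drift
\[
\Gamma_t\Big(\dot bH+\tfrac12b(b-1)|g|^2+pV\Big)\le\Gamma_t\Big(p-\tfrac12b(b-1)\Big)V\le0.
\]
It is therefore a supermartingale. By \eqref{late},
\[
\EE\,\cE^p\le C\,\EE\Gamma_{t_1}\le CK_1^{1/(1-c)}.
\]
Finally, $1/(1-c)\to(k+1)/(2-s)$ as $\ell_1\downarrow(k-1+s)/k$.
\end{proof}

\begin{remark}
Suppose that $\lambda$ is supported in a ball of radius $R$. The pathwise estimate $V\le R^2$, of the kind used in \cite{MS}, gives $\cE^p\le e^{pR^2T}$. Proposition \ref{key}, with $a$ slightly above $(k-1)T$, gives
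\[
\EE\,\cE^p\le C(d,p,\varepsilon)\exp\Big(\Big(\frac{k^2-1}2+\varepsilon\Big)R^2T\Big),\qquad
\frac{k^2-1}2=p-\frac{k+1}2.
\]
This rate is attained by the two-state model of \cite{XXZ}. Let the states be $\gamma=2R$ apart, and let $\pi_t$ be the posterior probability of the upper one. Then $d\pi_t=\gamma\pi_t(1-\pi_t)d\nu_t$ and $V=\gamma^2\pi_t(1-\pi_t)$. By It\^o's formula,
\[
\big(4\pi_t(1-\pi_t)\big)^{(k+1)/2}\exp\Big(p\int_0^tV\,ds-\frac{k^2-1}2R^2t\Big)
\]
is a bounded martingale on $[0,T]$. Hence $\EE\,\cE^p\ge(4\pi_0(1-\pi_0))^{(k+1)/2}e^{(k^2-1)R^2T/2}$.
\end{remark}

\subsection{The first moment}

Theorem \ref{moment} gives nothing when $\tau=0$. In that case we use the fact that $\cE$ is the Jacobian determinant of an injective map.

\begin{proposition}\label{first}
Under \eqref{A}, $\EE[\Lambda(X_T)^N\cE]<\infty$ for every $N\ge0$.
\end{proposition}

\begin{proof}
\emph{Step 1: a bound on $1/F$ along the flow.} Let $\cC$ be the closed convex hull of the support of $\lambda$. Let $\cB$ be the convex cone of vectors $w$ with $\inf_{\xi\in\cC}w\cdot\xi>-\infty$.

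We claim that $\cB$ meets the relative interior of $\cC$. Otherwise, separation gives $e\ne0$ with $e\cdot w\ge0$ on $\cB$ and $e\cdot\xi\le0$ on $\cC$. Every closed half-space containing $\cC$ has its inner normal in $\cB$, so it is mapped into itself by adding $se$, $s>0$. The same then holds for $\cC$, which contradicts $e\cdot\xi\le0$ on $\cC$.

Take $\xi_*$ in this intersection. Since $m$ takes values in $\cC$, we have $\xi_*\cdot m\ge-C$. By the fact quoted in Section 2, $\xi_*$ is the gradient at some point of the convex function $\log F(T,\cdot)$. Hence $\log F(T,x)\ge\xi_*\cdot x-C$. Taking the scalar product of \eqref{flow} with $\xi_*$, we get
\begin{equation}\label{invF}
\frac1{F(T,\phi_{t,T}(x))}\le Ce^{C\|\nu\|},\qquad 0\le t\le T,\quad|x|\le2.
\end{equation}

\emph{Step 2: averaging over the starting point.} Let $O=\{|x|\le2\}$ and
\[
U(t,x)=\EE\big[\Lambda(\phi_{t,T}(x))^N\det\nabla\phi_{t,T}(x)\big]\in[0,\infty].
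\]
Let $h$ be the minimum of $1/L_4$ and $\inf\{s\le T-t:|\nu_{t+s}-\nu_t|=1\}$, with $\inf\emptyset=\infty$. Every moment of $1/h$ is bounded uniformly in $t$. By Lemma \ref{bound} with $n=4$, the set $\phi_{t,T}(O)$ lies in the centered ball of radius $C(1+\|\nu\|)h^{-2}$. A change of variables and \eqref{invF} therefore give
\begin{equation}\label{vol}
\sup_{t\le T}\int_OU(t,x)\,dx=\sup_{t\le T}\EE\int_{\phi_{t,T}(O)}\Lambda(x)^Ndx<\infty.
\end{equation}

\emph{Step 3: the value at the origin.} For $R\in[1,2]$, let $\varsigma$ be the exit time of $X$ from the centered ball of radius $R$. The functions $V$, $F$ and $\Lambda$ are bounded for $t\le T$ and $x\in O$. By the strong Markov property,
\[
U(0,0)\le C+C\,\EE[U(\varsigma,X_\varsigma);\varsigma<T].
\]
By \eqref{dens}, the law of $X$ stopped at $\varsigma\wedge T$ has a density with respect to that of stopped Brownian motion. This density is the value of $F$ at the stopping point, so it is bounded. The Brownian exit law recalled in Section 2 then gives
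\[
U(0,0)\le C+C\int_0^T\int_{|x|=R}U(t,x)\,dS(x)\,dt,
\]
uniformly in $R\in[1,2]$, where $dS$ is surface measure. Integrate over $R$ and use \eqref{vol}. Since $U(0,0)=\EE[\Lambda(X_T)^N\cE]$, the proof is complete.
\end{proof}

\subsection{The critical exponent}

\begin{theorem}\label{main}
Let $\lambda$ satisfy \eqref{A} and have tail index $\tau\in[0,\infty]$. Let $p^*$ be given by \eqref{pstar}, and let $f$ be tempered.
\begin{enumerate}
\item[(i)] $f(X_T)\in\DD^{1,p}$ if $p=1$ or $1<p<p^*(0)=(1+\tau/T)(1+2\tau/T)$.
\item[(ii)] For each $t\in[0,T)$, $\EE(|D_tf(X_T)|^p|\cG_t)<\infty$ almost surely if $p=1$ or $1<p<p^*(t)$.
\end{enumerate}
In particular, these statements hold for $\rho_T$, $\theta$ and the coordinates of $X_T$ and $m_T$.
\end{theorem}

\begin{proof}
If $1<p<p^*(0)$, choose $p'\in(p,p^*(0))$. Theorem \ref{moment}, with $a<\tau$ large enough, gives $\cE\in L^{p'}$. By H\"older's inequality, $\Lambda(X_T)^N\cE\in L^p$ for every $N$. For $p=1$ the same conclusion is Proposition \ref{first}. Lemma \ref{diff} and \eqref{J} now give (i), and also (ii) for $t=0$. For $t>0$, use the restart property: replacing $(\tau,T)$ by $(\tau+t,T-t)$ turns $p^*(0)$ into $p^*(t)$.
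\end{proof}

To see that $p^*$ cannot be raised, we use the following priors.

\begin{definition}
Let $0\le\tau<\infty$. A prior $\sum_{n\ge1}w_n\delta_{\xi_n}$ on $\RR$, with all $w_n>0$, is \textbf{lacunary of index $\tau$} if it satisfies \eqref{A} and
\[
\xi_1<\xi_2<\cdots\to\infty,\qquad\frac{\xi_{n+1}}{\xi_n}\to\infty,\qquad\log w_n=-(\tau+o(1))\frac{\xi_n^2}2.
\]
In $\RR^d$ we place such a prior on the first coordinate axis.
\end{definition}

Such a prior has tail index $\tau$. For an example, take any $\xi_1<\xi_2$, and for $n\ge3$ take $\xi_n=|\xi_2|+n!$ with $w_n$ proportional to $\exp(-\tau\xi_n^2/2-\xi_n^{3/2})$. The atoms with $n\ge3$ may be given arbitrarily small total mass. Thus lacunary priors of every index approximate any two-state prior on $\RR$ in total variation.

\begin{theorem}\label{sharp}
Let $\lambda$ be lacunary of index $\tau$, and let $G$ be one of $X^1_T$, $m^1_T$, $\rho_T$ and $\theta$. Then $G\notin\DD^{1,p}$ for $p>p^*(0)$. For each $t\in[0,T)$ and $p>p^*(t)$, we have $\EE(|D_tG|^p|\cG_t)=\infty$ almost surely.
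\end{theorem}

\begin{proof}
Only the first coordinate matters, so let $d=1$. As $x\to\infty$, both $F(T,x)$ and $m(T,x)$ tend to infinity. The derivatives of the four variables with respect to $X_T$ are
\[
1,\qquad V(T,X_T),\qquad-\rho_Tm_T,\qquad-(c_1\rho_T+2c_2\rho_T^2)m_T.
\]
Since $(c_1,c_2)\ne(0,0)$, in each case $G=f(X_T)$ where, for some $c>0$,
\begin{equation}\label{fprime}
|f'(x)|\ge c\min\{1,V(T,x)\}\,F(T,x)^{-2}\qquad\text{for all large }x.
\end{equation}
We shall show that \eqref{fprime} and $p>p^*(0)$ imply, for some $t_0\in(0,T)$,
\begin{equation}\label{inf}
I:=\EE\Big[|f'(X_T)|^p\exp\Big(p\int_{t_0}^TV(s,X_s)\,ds\Big)\Big]=\infty.
\end{equation}

This suffices. Indeed, $G\in\DD^{1,1}$ by Theorem \ref{main}, and \eqref{Df} gives
\[
|D_tG|\ge|f'(X_T)|\exp\int_{t_0}^TV(s,X_s)\,ds\qquad\text{for all }t\le t_0.
\]
Hence $G\notin\DD^{1,p}$ and $\EE|D_0G|^p=\infty$. The case $t>0$ follows by restarting, because $\pi_{t,x}$ is lacunary of index $\tau+t$ and \eqref{fprime} is preserved with a new constant.

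\emph{Step 1: the parameters.} Choose $\kappa$ with $1+2\tau/T<\kappa<k$, and put $p'=\kappa(\kappa+1)/2<p$. There is $t_0\in(0,T)$ with
\[
(\kappa^2-1)(T-t_0)-\frac{(t_0+\tau)^2}{t_0}>0.
\]
If $\tau=0$, any small $t_0$ works. If $\tau>0$, take $t_0=\tau/\kappa$; the left side is then $(\kappa+1)((\kappa-1)T-2\tau)$.

The P\"oschl--Teller operator $\frac12\partial_x^2+p'\sech^2x$ has the eigenfunction $\sech^\kappa x\in H^1(\RR)$, with eigenvalue $\kappa^2/2$. Let $E_R$ be its top Dirichlet eigenvalue on $(-R,R)$. Inserting cutoffs of this eigenfunction in the Rayleigh quotient gives $\liminf_{R\to\infty}E_R\ge\kappa^2/2$. Fix $R>1$ such that
\begin{equation}\label{pos}
c_0:=(2E_R-1)(T-t_0)-\frac{(t_0+\tau)^2}{t_0}>0.
\end{equation}

\emph{Step 2: a strip where the posterior is split between two atoms.} Put
\[
h=\frac{\xi_n-\xi_{n-1}}2,\qquad\bar\xi=\frac{\xi_n+\xi_{n-1}}2,\qquad e_j(t,x)=w_je^{\xi_jx-\xi_j^2t/2}.
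\]
All asymptotics below are for $n\to\infty$. We have $e_{n-1}=e_n$ on the line
\[
x_n(t)=\bar\xi t+\frac1{2h}\log\frac{w_{n-1}}{w_n}=h\,(t+\tau+o(1)).
\]
Consider the strip $t_0\le t\le T$, $|x-x_n(t)|\le R/h$. There $x$ is positive and of order $\xi_n$. Hence, uniformly on the strip and for large $n$,
\[
e_{n-1}=e^{(1+o(1))\xi_{n-1}x},\qquad\sum_{j\le n-2}e_j\le e^{\xi_{n-2}x},\qquad\sum_{j>n}e_j\le1.
\]
Since $e_n/e_{n-1}=e^{2h(x-x_n(t))}$, it follows that $F=(1+o(1))(e_{n-1}+e_n)=e^{o(h^2)}$ and
\[
V\ge\frac{4h^2e_{n-1}e_n}{F^2}=(1+o(1))\,h^2\sech^2\big(h(x-x_n(t))\big).
\]
By \eqref{fprime}, we also have $F(T,x)|f'(x)|^p\ge e^{-o(h^2)}$ on the terminal section of the strip.

\emph{Step 3: the contribution of paths in the strip.} Let $Z_t=h(B_t-x_n(t))$. By \eqref{dens} and Step 2, for large $n$,
\[
I\ge e^{-o(h^2)}\,\EE\Big[\exp\Big(p'h^2\int_{t_0}^T\sech^2Z_t\,dt\Big);\ |Z_{t_0}|\le1,\ \sup_{t_0\le t\le T}|Z_t|<R\Big].
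\]
The event $\{|Z_{t_0}|\le1\}$ has probability $\exp(-h^2(t_0+\tau)^2/(2t_0)+o(h^2))$.

After time $t_0$, the process $Z/h$ is a Brownian motion with drift $-\bar\xi$. Removing this drift introduces the Girsanov factor
\[
\exp\Big(-\frac{\bar\xi}h(Z_T-Z_{t_0})-\frac{\bar\xi^2}2(T-t_0)\Big),
\]
which equals $\exp(-h^2(T-t_0)/2+o(h^2))$ for paths in the strip.

After a time change, what remains is the Feynman--Kac expectation with potential $p'\sech^2$ for a standard Brownian motion. This motion starts in $[-1,1]$, is killed at $\pm R$, and runs for time $h^2(T-t_0)$. Let $\varphi$ be the positive eigenfunction for $E_R$, normalized by $\max\varphi=1$. Inserting the terminal factor $\varphi\le1$ bounds the expectation from below by $e^{E_Rh^2(T-t_0)}\min_{[-1,1]}\varphi$.

Multiplying the three factors gives $I\ge\exp((c_0/2+o(1))h^2)$. Letting $n\to\infty$ and using \eqref{pos} proves \eqref{inf}.
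\end{proof}

\begin{remark}
For $T=1$, the function $F(1,\cdot)$ is the density of $\lambda*N(0,I)$ with respect to $N(0,I)$, and \eqref{innov} is the equation of the associated F\"ollmer process. Thus, under \eqref{A}, the Brownian transport map $\nu\mapsto X_1$ of \cite{MS} lies in $\DD^{1,1}$, and in $\DD^{1,p}$ for $1<p<(1+\tau)(1+2\tau)$. This bound cannot be raised. Our exponents do not depend on $d$, but our constants do, unlike the Lipschitz constant in \cite[Theorem 1.3]{MS}.
\end{remark}

\begin{remark}
The number $p^*$ describes the worst prior with a given tail index. A particular prior can do better: for a Gaussian prior, $\cE$ is deterministic. We make no claim about the borderline case $p=p^*(t)>1$.
\end{remark}

\section{The particle scheme based on Malliavin calculus}

By Theorems \ref{main} and \ref{CO}, the integrand in \eqref{port} is $\eta_t=\EE(D_t\theta|\cG_t)$. The representation of the optimal portfolio in \cite{XXZ} therefore holds for every prior satisfying \eqref{A}. We use the version of $u_t$ that it defines.

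Fix $t\in[0,T)$ and write $\theta=f(X_T)$. Let $\phi^i$, $i\ge1$, be the flows \eqref{flow} driven by independent Brownian motions that are also independent of $\cG_t$. Put $X^{(i)}=\phi^i_{t,T}(X_t)$. Without time discretization, the particle approximation of $u_t$ is
\[
u^M_t=\frac1M\sum_{i=1}^M\Xi_i,\qquad
\Xi_i=\rho_t^{-1}\Big(m_tf(X^{(i)})+\nabla\phi^i_{t,T}(X_t)^\top\nabla f(X^{(i)})\Big).
\]

\begin{theorem}\label{mc}
Let $\lambda\ne\delta_0$ satisfy \eqref{A}, and put $\alpha(t)=\min\{1/2,\,1-1/p^*(t)\}$.
\begin{enumerate}
\item[(i)] Almost surely, $u^M_t\to u_t$, and $M^\alpha|u^M_t-u_t|\to0$ for $0<\alpha<\alpha(t)$.
\item[(ii)] If $T-t<\frac{3+\sqrt{17}}2(\tau+t)$, then $\EE(|u^M_t-u_t|^2|\cG_t)=C_t/M$, where $C_t$ is an almost surely finite random variable.
\item[(iii)] If $T-t>\frac{3+\sqrt{17}}2(\tau+t)$ and $\lambda$ is lacunary, then almost surely $\EE(|u^M_t-u_t|^2|\cG_t)=\infty$ for every $M$, and $\limsup_MM^\alpha|u^M_t-u_t|=\infty$ for $\alpha>\alpha(t)$.
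\end{enumerate}
\end{theorem}

\begin{proof}
Given $\cG_t$, the $\Xi_i$ are i.i.d.\ with the law of $\rho_t^{-1}(m_t\theta+D_t\theta)$, and their mean is $u_t$. Since $\theta$ has all moments, $\Xi_1$ and $D_t\theta$ have finite conditional moments of the same orders. Part (i) follows from Theorems \ref{main} and \ref{MZ}, with $p=1$ and with $p=1/(1-\alpha)$.

For $p=2$ we have $k=(\sqrt{17}-1)/2$ and $2/(k-1)=(3+\sqrt{17})/2$. The inequalities in (ii) and (iii) thus say that $p^*(t)>2$ and $p^*(t)<2$, respectively. Part (ii) follows from Theorem \ref{main}.

A finite sum of independent vectors is square integrable only if each term is, so the first claim of (iii) follows from Theorem \ref{sharp}. For the second, we may assume $\alpha<1/2$. Then $p=1/(1-\alpha)>p^*(t)$, so $\EE(|\Xi_1-u_t|^p|\cG_t)=\infty$. The second Borel--Cantelli lemma gives $\limsup_MM^{-1/p}|\Xi_M-u_t|=\infty$. The claim follows from the identity
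\[
\Xi_M-u_t=M(u^M_t-u_t)-(M-1)(u^{M-1}_t-u_t).\qedhere
\]
\end{proof}

\begin{remark}
The condition in (ii) holds for every $\tau\ge0$ when $t/T>(5-\sqrt{17})/4$. For smaller values of $t/T$, part (iii) applies to every lacunary prior of index zero. At $t=0$ the scheme then converges at no polynomial rate, although the prior can be arbitrarily close in total variation to the two-state prior of \cite{XXZ}. The loss is caused by differentiating in the innovation. Formula \eqref{direct}, which comes from differentiating in the observation as in \cite{La,KZ}, has the weight $\rho_T^2m_T$, and this weight has all moments under \eqref{A}.
\end{remark}

\begin{thebibliography}{99}
\bibitem{BN} O. Barndorff-Nielsen, \emph{Information and Exponential Families in Statistical Theory}, Wiley, 1978.
\bibitem{BJPR} A. Block, Z. Jia, Y. Polyanskiy and A. Rakhlin, Rate of convergence of the smoothed empirical Wasserstein distance, arXiv:2205.02128.
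\bibitem{Bog} V. I. Bogachev, \emph{Gaussian Measures}, American Mathematical Society, 1998.
\bibitem{BP} G. Brigati and F. Pedrotti, Heat flow, log-concavity, and Lipschitz transport maps, arXiv:2404.15205.
\bibitem{CT} Z. Ciesielski and S. J. Taylor, First passage times and sojourn times for Brownian motion in space and the exact Hausdorff measure of the sample path, \emph{Trans. Amer. Math. Soc.} 103 (1962).
\bibitem{Dav} E. B. Davies, Explicit constants for Gaussian upper bounds on heat kernels, \emph{Amer. J. Math.} 109 (1987).
\bibitem{DNP} C. De Franco, J. Nicolle and H. Pham, Bayesian learning for the Markowitz portfolio selection problem, arXiv:1811.06893.
\bibitem{Gr} L. Gross, Logarithmic Sobolev inequalities, \emph{Amer. J. Math.} 97 (1975).
\bibitem{Kal} O. Kallenberg, \emph{Foundations of Modern Probability}, 2nd ed., Springer, 2002.
\bibitem{KOL} I. Karatzas, D. Ocone and J. Li, An extension of Clark's formula, \emph{Stochastics Stochastics Rep.} 37 (1991).
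\bibitem{KZ} I. Karatzas and X. Zhao, Bayesian adaptive portfolio optimization, in \emph{Option Pricing, Interest Rates and Risk Management}, Cambridge University Press, 2001.
\bibitem{La} P. Lakner, Optimal trading strategy for an investor: the case of partial information, \emph{Stochastic Process. Appl.} 76 (1998).
\bibitem{LN} D. Li and W.-L. Ng, Optimal dynamic portfolio selection: multiperiod mean-variance formulation, \emph{Math. Finance} 10 (2000).
\bibitem{LL} E. H. Lieb and M. Loss, \emph{Analysis}, 2nd ed., American Mathematical Society, 2001.
\bibitem{MM} H. Markowitz, Portfolio selection, \emph{J. Finance} 7 (1952).
\bibitem{MPM} O. Menoukeu-Pamen and S. E. A. Mohammed, Flows for singular stochastic differential equations with unbounded drifts, \emph{J. Funct. Anal.} 277 (2019).
\bibitem{MS} D. Mikulincer and Y. Shenfeld, The Brownian transport map, arXiv:2111.11521.
\bibitem{OK} D. Ocone and I. Karatzas, A generalized Clark representation formula, with application to optimal portfolios, \emph{Stochastics Stochastics Rep.} 34 (1991).
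\bibitem{XXZ} J. Xiong, Z. Q. Xu and J. Zheng, Mean-variance portfolio selection under partial information with drift uncertainty, arXiv:1901.03030.
\bibitem{XZ} J. Xiong and X. Y. Zhou, Mean-variance portfolio selection under partial information, \emph{SIAM J. Control Optim.} 46 (2007).
\bibitem{ZL} X. Y. Zhou and D. Li, Continuous-time mean-variance portfolio selection: a stochastic LQ framework, \emph{Appl. Math. Optim.} 42 (2000).
\end{thebibliography}
\end{document}
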